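\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pred}{\hat{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathrm{I}}

\title{The Limits of Distributional Predictions in External Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a predicted distribution for the position of a key, a sorted array can be searched with $O(H(p)+\log\eta)$ comparisons, where $H(p)$ is the entropy of the true distribution and $\eta$ is the earth mover's error of the prediction. A database index reads $B$ keys at a time, so one expects this bound to improve by a factor of $\log B$. It does for point predictions, and for a distribution known when the index is built. We show that it does not when each query brings its own distribution, and we determine the optimal number of reads, up to constant factors, for every block size, space bound, entropy and error. The error term becomes $\log_B\eta$. Entropy $h$, however, costs $\Theta(h/\log h)$ reads in polynomial space, whenever this lies between the trivial bounds $h/\log B$ and $\log_B n$. In linear space it costs $\Theta(h)$ reads for all $h\le\log\log_B n$, so blocks do not help at all. The lower bounds hold for exactly correct predictions. For sufficiently long integer keys we also prove the $\Omega(h/\log h)$ bound in the cell-probe model, where it limits the running time of every word-RAM algorithm.
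\end{abstract}

\section{Introduction}

An algorithm with predictions receives a hint about its input, and should profit from a good hint without suffering much from a bad one. A leading motivation is the learned index~\cite{Kraska}, in which a model predicts where a key lies in a sorted array of $n$ keys. If the predicted position is off by $\eta$, doubling search finds the key with $O(\log\eta)$ comparisons~\cite{MV}.

Dinitz, Im, Lavastida, Moseley, Niaparast and Vassilvitskii~\cite{DIL} allowed the prediction to be a distribution $\pred$ over positions. Their algorithm makes $O(H(p)+\log\eta)$ comparisons in expectation, where $p$ is the true distribution and $\eta$ is the earth mover's distance (EMD) between $p$ and $\pred$. Dong~\cite{Dong} recently improved this to $H(p)+\log\eta+O(\log\log\eta)$ and showed that both leading constants are optimal. The number of comparisons is therefore settled up to lower-order terms.

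An index, however, pays for memory accesses, and one access fetches a block of $B$ keys. Without predictions, a B-tree turns $\log n$ into $\log_B n$. With a point prediction, finger search turns $\log\eta$ into $\log_B\eta$~\cite{HM}. Can $H(p)+\log\eta$ also be divided by $\log B$?

Dinitz et al.\ describe two settings for their theorem. In one, a single prediction describes the whole workload and a search tree is built for it. In the other, each target arrives with its own prediction. When we count comparisons these are the same problem, since an array lets us follow any search tree we like. With blocks they differ, because in the second setting we must decide which keys to store together before seeing the prediction. We may store many copies of each key, grouped in many ways. How many are needed before every distribution is served well?

\subsection{Our Results and Contributions}

Suppose that the index may use $\rho$ times the space of the array. Define
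\begin{equation}\label{eq:phi}
G=\log\Big(1+\frac{\log n}{\log(\rho B)}\Big),\qquad
\Phi(h)=\min\Big\{\log_B n,\ \frac{h}{\log\min\{B,\,2+h/G\}}\Big\}.
\end{equation}

\paragraph{A tight trade-off.} Our main result (Corollary~\ref{cor:main}) is that the optimal expected number of reads, over instances with entropy at most $h$ and error at most $\eta$, is
\[
\Theta\big(1+\Phi(h)+\log_B(1+\eta)\big).
\]
The error term gains the full factor of $\log B$. The entropy term, between its trivial limits $h/\log B$ and $\log_B n$, behaves as follows.
\begin{itemize}
\item In linear space, $G=\Theta(\log\log_B n)$. Entropy $h\le G$ costs $\Theta(h)$ reads, however large the blocks are. In this range one cannot beat running the algorithm of~\cite{DIL} and using a single key from each block.
\item In space $n^{C}$, for any constant $C>1$, the cost is $\Theta(h/\log h)$. The gain is logarithmic in the entropy and does not depend on $B$.
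\item The hoped-for cost $O(1+h/\log B)$ requires space $n^{B^{\Omega(1)}}$.
\end{itemize}
The lower bound holds for randomized algorithms and with $\pred=p$. The matching algorithm is deterministic and knows neither $h$ nor $\eta$.

\paragraph{The two settings differ.} A prediction known in advance gives the full speedup in linear space (Section~\ref{sec:advance}). For example, a correct prediction supported on $B$ positions then gives $O(1)$ reads. If it arrives with the query, it can require $\Omega(\min\{\log B/\log\log B,\ \log_B n\})$ reads from any index of polynomial size.

\paragraph{Portfolios of predictions.} Competing with the best of $m$ predictions replaces $h$ by $h+\log m$, and this is also tight (Section~\ref{sec:portfolio}). The obstacle already appears when a model returns $m$ candidate positions, one of which is exactly right.

\paragraph{Beyond comparisons.} Hashing or compressing the keys does not remove the obstacle. In Section~\ref{sec:cell} we consider rank queries on $w$-bit integers with $\log w\ge\sqrt{\log n\log\log n}$. We show that in polynomial space the optimal number of cell probes, given a correct prediction, is $\Theta(1+\min\{h/\log(2+h),\log_w n\})$. At the smallest such $w$, a correct prediction supported on just $w$ ranks can be asymptotically worthless. The same prediction would give constant query time if it were known in advance.

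\subsection{Other Related Work}

The closest works are~\cite{DIL,Dong}. Our algorithm keeps the two-phase structure of~\cite{DIL}, and we use their transportation argument to charge part of its cost to $\eta$. Dinitz and Dong~\cite{DD} extend distributional predictions to search in trees. Megow, Stein and Verschae~\cite{MSV} restrict the algorithm to a short summary of the distribution, and Croquevielle et al.~\cite{CSH} bound the cost of a learned index through the error of its model. In our lower bounds the algorithm knows the distribution completely.

Several data structures go below the comparison bound when the distribution is available to the structure itself. These include learning-augmented B-trees~\cite{CCSC} and biased predecessor search, which takes $O(\sqrt{H})$ time in linear space~\cite{BFHM}. Finger search on the word RAM takes $O(\sqrt{\log d/\log\log d})$ time at distance $d$~\cite{AT}. The last two bounds suggest a running time of $O(\sqrt{H(p)+\log\eta})$ for our problem, which Theorem~\ref{thm:cell} rules out.

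Our model is the comparison-based form of external memory~\cite{AV}, with redundancy measured as in indexability theory~\cite{HKMPS}. An index can also be viewed as a fixed set of questions that must serve every distribution. Dagan et al.~\cite{DFGM} introduced this view for binary questions, and Filmus and Mehalel~\cite{FM} count the arbitrary $d$-ary questions needed to match Huffman codes exactly.

Two ideas come from predecessor search. Each step of our algorithm reduces either a mass or a length, much as each step of Beame and Fich~\cite{BF} reduces either the number of keys or their length. The cell-probe proof uses round elimination~\cite{Ajtai,MNSW}, in the information-theoretic form of Sen and Venkatesh~\cite{SV}. Known predecessor bounds~\cite{BF,SV,PT} do not give our result when applied to $2^h$ candidate keys, since a fusion tree~\cite{FW} searches a fixed set of that size in $O(1+h/\log w)$ probes. The new difficulty is that the querier knows the candidates and the data structure does not.

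\section{Preliminaries}

Let $a_1<\dots<a_n$ be the keys. We identify the target with its position $x\in[n]$. Fix an integer $2\le B\le n$ and a real $\rho\ge1$. A \emph{block} is a set of at most $B$ positions, and an \emph{index} is a family of blocks, which may overlap. The index has \emph{redundancy} $\rho$ if it has at most $\rho n/B$ blocks. Reading a block reveals, for each $y$ in it, whether $x<y$, $x=y$ or $x>y$.

After the index is fixed, the algorithm receives a prediction $\pred$, and $x$ is drawn from an unknown distribution $p$. The algorithm reads blocks until $x$ is determined. It knows which positions each block holds, and computation is free. Since predictions can be wrong, it must be correct for every $x\in[n]$. Its cost is the expected number of reads.

We write $H(p)=\sum_x p_x\log(1/p_x)$, and $\eta$ for the minimum of $\E|X-Y|$ over couplings of $X\sim p$ and $Y\sim\pred$. Logarithms are binary unless a base is shown. Put
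\[
\Lambda=\log_B n,\qquad \sigma=\log_B\rho,\qquad\text{so that}\qquad 2^G=1+\frac{\Lambda}{\sigma+1}.
\]
The function $\Phi$ is nondecreasing and $\Phi(h)/h$ is nonincreasing, so $\Phi$ is subadditive. Multiplying $\rho$ by a constant changes $G$ and $\Phi$ by at most a constant factor.

\subsection{Predictions Known in Advance}\label{sec:advance}

We first record that an index tailored to the prediction has no difficulty.

\begin{proposition}
If $\pred$ is known when the index is built, then $O(n/B)$ blocks suffice for cost $O(1+H(p)/\log B+\log_B(1+\eta))$.
\end{proposition}
\begin{proof}
Dong~\cite[Lemma~6]{Dong} computes from $\pred$ positive weights $w_x$ of sum at most $1$ such that $\sum_x p_x\log(1/w_x)\le H(p)+O(\log(2+\eta))$ for every $p$. For a range of more than $B$ positions, store a block of $B$ of them that cuts it into pieces with at most a $1/(B+1)$ fraction of its weight each, and recurse on the pieces. These blocks are full and disjoint. A range of at most $B$ positions is resolved by two blocks of the sorted array. Thus $x$ is found in $O(1+\log_B(1/w_x))$ reads.
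\end{proof}

\section{Algorithm}\label{sec:alg}

We would like to read $k$ quantiles of the prediction at once, but we cannot store a block for every $k$-tuple of positions. We therefore store tuples of \emph{rounded} positions. If the rounding does no harm, the predicted mass of the search range drops by a factor of $k+1$. Otherwise the target is very close to a quantile, and the range becomes much shorter.

A \emph{page} is a set of $O(B)$ positions, stored in $O(1)$ blocks. Comparisons with positions outside $[n]$ have known outcomes and are free. The \emph{search range} is the open interval $(\ell,r)$ known to contain $x$, initially $(0,n+1)$. Its \emph{level} is the least integer $j$ with $r-\ell\le B^j$, so $1\le j\le\Lambda+1$. The \emph{windows} of level $j$ are the intervals $[iB^j,(i+2)B^j]$ for integers $0\le i\le n/B^j$. A range of level $j$ lies in the window with $i=\lfloor\ell/B^j\rfloor$.

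For each window of each level $1\le j\le\Lambda+1$, the index stores the following.
\begin{itemize}
\item One \emph{grid page}, holding the multiples of $B^{j-1}$ in the window. Reading it finds $x$ or lowers the level. The grid pages of level $1$ cover $[n]$, so any single comparison takes one read.
\item If $j\ge2$, \emph{quantile pages} for each integer $1\le k\le B$ such that
\[
d=d(j,k):=\min\Big\{j,\ \Big\lfloor\frac{\sigma+j-2}{4k}\Big\rfloor\Big\}\ge1 .
\]
Cut the window into $2B^d$ \emph{cells} of length $B^{j-d}$. For every $k$-tuple of cells, store a page holding their endpoints.
\end{itemize}

The search runs in iterations $T=1,2,4,\dots$ and stops when it finds $x$. Iteration $T$ uses
\[
k=k_T:=\min\{B,\lfloor T/(20G)\rfloor\}
\]
and has two phases.
\begin{itemize}
\item \textbf{Rounded Quantiles.} Repeat the following step $T$ times. Let the range have level $j$ and predicted mass $\mu$. Choose quantiles $z_1,\dots,z_k$ in the range, so that each subinterval of the range avoiding them has predicted mass at most $\mu/(k+1)$. Compare $x$ with the predicted median of the range, and read the grid page of its window. If that window has quantile pages for $k$, also read the page of the cells containing $z_1,\dots,z_k$. Then update the range.
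\item \textbf{Finger Search at the Endpoints.} Compare $x$ with $\ell+B^T$ and $r-B^T$, and update the range. If $x$ was within distance $B^T$ of an endpoint, the level is now at most $T$, and we finish by reading at most $T$ grid pages.
\end{itemize}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
The index has $O(\rho n/B)$ blocks. For all $p$ and $\pred$, the cost of the algorithm is $O(1+\Phi(H(p))+\log_B(1+\eta))$.
\end{theorem}

The role of $G$ can be seen before the proof. A window of level $j$ can afford $B^{\Theta(\sigma+j)}$ pages, so each of $k$ quantiles can be specified to about $(\sigma+j)/k$ digits in base $B$. Whenever this precision is too low, $\sigma+j$ shrinks by a factor $1-\Omega(1/k)$. That can happen only $O(kG)$ times.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Space.} There are at most $2n/B$ windows of level $1$, and at most $2n/B^{j-1}$ of level $j\ge2$. So there are $O(n/B)$ grid pages. Fix a window of level $j\ge2$ and let $F=\rho B^{j-2}$. Each admissible $k$ contributes $(2B^d)^k\le B^{2dk}\le F^{1/2}$ pages, and at most $\frac14\log_B F\le F^{1/4}$ values of $k$ are admissible. The number of quantile pages is therefore at most
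\[
\sum_{j\ge2}\frac{2n}{B^{j-1}}\,(\rho B^{j-2})^{3/4}=O(\rho n/B).
\]

\emph{One iteration.} Consider a step that does not find $x$. It at least halves the predicted mass, and it lowers the level by some $\delta\ge1$. Suppose that $k\ge1$, and call the step \emph{short} if the new range contains some $z_i$. Every other step divides the mass by at least $k+1$.

In a short step we have $\delta\ge\lfloor(\sigma+j-2)/(4k)\rfloor$. This is trivial if the right side is at most $0$. Otherwise a quantile page was read, since a step at level $1$ would have found $x$. The new range then lies inside a cell, so $\delta\ge d$, and $d<j$ because the new level is positive. It follows that $\sigma+j\le4k(\delta+1)+2\le10k\delta$. Thus a short step multiplies $\sigma+j$ by at most $1-1/(10k)$.

The quantity $\sigma+j$ never increases and stays between $\sigma+1$ and $2^G(\sigma+1)$. So the iteration has at most $10kG\le T/2$ short steps. For real $T>0$ let $\gamma(T)=\frac12\log\max\{2,k_T+1\}$, a nondecreasing function. Whether or not $k\ge1$, the first phase leaves a range of predicted mass at most $2^{-T\gamma(T)}$. If the second phase also fails, then $x$ is farther than $B^T$ from both ends of this range. Hence a failed iteration satisfies
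\begin{equation}\label{eq:fail}
T\le\Lambda\qquad\text{and}\qquad \pred\big([x-B^T,x+B^T]\big)\le2^{-T\gamma(T)}.
\end{equation}

\emph{Total cost.} Let $T_x$ be the last failed iteration on target $x$, or $0$ if there is none. Iteration $T$ makes $O(T)$ reads, so $x$ costs $O(1+T_x)$. For $p_x>0$, let $D_x$ be the least integer $D\ge0$ with $\pred([x-D,x+D])>p_x/2$. Every coupling moves at least half of the mass at $x$ a distance of at least $D_x$, so $\sum_xp_xD_x\le2\eta$.

If $T_x>0$, then \eqref{eq:fail} gives $B^{T_x}<D_x$ or $T_x\gamma(T_x)<\log(2/p_x)$. So for every real $T^*>0$,
\[
T_x\le\log_B(1+D_x)+T^*+\frac{\log(2/p_x)}{\gamma(T^*)}.
\]
With $h=H(p)+1$, Jensen's inequality yields $\E T_x\le\log_B(1+2\eta)+T^*+h/\gamma(T^*)$. Put $z=h/G$ and $T^*=h/\log(2+z)$. Then $k_{T^*}+1\ge\min\{B,\,z/(20\log(2+z))\}$, so $\gamma(T^*)=\Omega(\log\min\{B,2+z\})$. Since also $T_x\le\Lambda$, we obtain $\E T_x=O(\Phi(h)+\log_B(1+\eta))$. Finally, $\Phi(h)\le\Phi(H(p))+1$.
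\end{proof}

\subsection{Lower Bound}\label{sec:lower}

We now show that every index is slow on some correct prediction.

\begin{theorem}\label{thm:lower}
For every index of redundancy $\rho$ and every $0\le h\le\log n$, there is a distribution $p$ supported on at most $2^h$ positions such that every deterministic or randomized algorithm given $\pred=p$ has cost $\Omega(1+\Phi(h))$.
\end{theorem}

The hard distribution lives on a random Cantor set. We choose $k$ tiny intervals inside a large one, then $k$ tiny intervals inside each of these, and so on for $t$ levels. A block of evenly spaced keys may reveal which of the first $k$ intervals holds the target. To learn more, the block must have keys \emph{inside} many of them. We choose the scales so that this is too unlikely for the blocks available.

\begin{lemma}\label{lem:cantor}
Let $1\le t\le\Lambda/48$ be an integer and let $k=\lceil64(1+t/G)^2\rceil$. For every index of redundancy $\rho$ there is a list of $k^t$ positions, possibly with repetitions, such that finding a uniformly random entry takes at least $t/12$ reads in expectation, even if the list is known.
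\end{lemma}

\begin{proof}
\emph{Scales.} Let $j_0=1$, and for $1\le i\le t$ let $g_i=\lceil(\sigma+j_{i-1})/k\rceil$ and $j_i=j_{i-1}+g_i$. Define
\[
N_i=B^{4j_i}\quad(i\ge0),\qquad R_i=N_i/N_{i-1}=B^{4g_i},\qquad \theta_i=\tfrac k2\ln R_i\quad(i\ge1).
\]
We claim that
\begin{equation}\label{eq:scales}
\theta_i/k\le\theta_{i-1}\ \ (i\ge2),\qquad 2\rho N_i\le e^{4\theta_i}\ \ (i\ge1),\qquad N_t\le n .
\end{equation}
The first holds because $g_i\le g_{i-1}+\lceil g_{i-1}/k\rceil\le2g_{i-1}$. The second holds because $\rho N_{i-1}$ and $2R_i$ are both at most $R_i^k=e^{2\theta_i}$.

For the third, note that $\sigma+j_i+k\le(1+1/k)(\sigma+j_{i-1}+k)$. With $\tau=t/k$, this gives
\[
j_t\le1+(\sigma+1+k)(e^\tau-1)\le1+(\sigma+1)(e^\tau-1)+te^\tau .
\]
Since $\tau\le G/64$, we have $e^\tau\le2^{G/32}\le1+\Lambda/(32(\sigma+1))$, so the middle term is at most $\Lambda/32$. If $\tau\le1$, then $te^\tau\le3t\le\Lambda/16$. If $\tau>1$, then $t>k\ge64t^2/G^2$, so $t<G^2/64$ and
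\[
te^\tau\le G^22^{G/32}/64\le2^{G}/32\le(1+\Lambda)/32\le\Lambda/16 .
\]
As $\Lambda\ge48$, we get $j_t\le\Lambda/4$, which proves \eqref{eq:scales}.

\emph{The random set.} Take a complete $k$-ary tree of height $t$. Each node $u$ of height $i$ receives an interval $I_u$ of $N_i$ positions. The interval of the root is uniform among $\lfloor n/N_t\rfloor$ fixed disjoint intervals. For $i\ge1$, cut $I_u$ into $R_i$ equal parts, and let each child of $u$ pick one uniformly and independently. The list consists of the first position in the interval of each leaf.

For a block $A$, let $Z(u,A)$ be the average number of nodes whose intervals meet $A$ on a path from $u$ down to a leaf. Thus $Z(u,A)\le1$ for a leaf, and otherwise
\[
Z(u,A)=\mathbf 1[A\cap I_u\ne\emptyset]\Big(1+\frac1k\sum_{v\text{ child of }u}Z(v,A)\Big).
\]

\emph{One block.} Set $\theta_0=\infty$. We show by induction on the height $i$ of $u$ that, for all finite $0\le\theta\le\theta_i$,
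\begin{equation}\label{eq:mgf}
\E\big[e^{\theta Z(u,A)}\mid I_u\big]\le e^{2\theta}.
\end{equation}
This is clear for leaves. For $i\ge1$, the interval of a child $v$ meets $A$ with probability at most $B/R_i$, and $Z(v,A)=0$ if it does not. Since $\theta/k\le\theta_{i-1}$, the induction hypothesis gives
\[
\E\big[e^{(\theta/k)Z(v,A)}\mid I_u\big]\le1+\frac B{R_i}\big(e^{\theta/k}+1\big)\big(e^{\theta/k}-1\big)\le e^{\theta/k}.
\]
The last step uses $e^{\theta/k}+1\le2\sqrt{R_i}$ and $\sqrt{R_i}\ge B^2\ge2B$. The $k$ subtrees are independent given $I_u$, so \eqref{eq:mgf} follows.

\emph{All blocks.} Let $\xi(u)=\max\{0,\max_AZ(u,A)-6\}$, where $A$ ranges over the index. For leaves, $\xi(u)=0$. At height $i\ge1$, the interval $I_u$ is uniform among at least $n/(2N_i)$ disjoint intervals, and each block meets at most $B$ of them. So at most $2\rho N_i$ blocks meet $I_u$ in expectation. Using $\max\{0,y\}\le e^{\theta y}/\theta$ with \eqref{eq:scales} and \eqref{eq:mgf},
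\[
\E\,\xi(u)\le\frac1{\theta_i}\,\E\sum_{A:\,A\cap I_u\ne\emptyset}e^{\theta_i(Z(u,A)-6)}\le\frac{2\rho N_i\,e^{-4\theta_i}}{\theta_i}\le\frac1{\theta_i}\le\frac12 .
\]
We can therefore fix the intervals so that the sum of $\xi$ along a uniformly random root-to-leaf path has expectation at most $t/2$.

\emph{The search.} Fix the random choices of the algorithm, and let the target come from a uniformly random leaf. Call a node \emph{touched} once a block meeting its interval has been read. The touched nodes on the target's path form a prefix of that path. While the leaf is untouched, all positions in its interval are consistent with the answers. So all $t+1$ nodes of the path must be touched before the search ends.

Suppose that after $s$ reads the first untouched node of the path is $u$. All targets in $I_u$ lead to the same first $s$ blocks and the same answers. Hence this event, if it is possible at all, occurs for exactly the leaves below $u$. Conditioned on it, the path below $u$ is uniform and the next block $A$ is determined. The next read therefore touches
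\[
Z(u,A)\le6+\xi(u)\,\mathbf 1[A\cap I_u\neq\emptyset]
\]
new nodes of the path in expectation. During one search, each node of the path contributes its $\xi$ at most once, because it is touched afterwards. Summing over $s$ gives $t+1\le6\,\E[\text{reads}]+t/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Psi=\min\{\Lambda,\,h/\log(2+h/G)\}$, so that $\Phi(h)\le\max\{h/\log B,\Psi\}$. At least one read is always needed. A read has at most $2B+1$ outcomes, so by the source coding theorem a uniform distribution on $\lfloor2^h\rfloor$ positions costs at least $\log\lfloor2^h\rfloor/\log(2B+1)$. This gives $\Omega(1+h/\log B)$.

It remains to obtain $\Omega(\Psi)$ when $\Psi\ge48$. Apply Lemma~\ref{lem:cantor} with $t=\lfloor\Psi/48\rfloor$. Since $t\le h$, we have $k\le65(1+h/G)^2\le(2+h/G)^9$, and so $k^t\le2^h$.
\end{proof}

For the error term we argue as in~\cite{DIL}. Let $\pred$ be the point mass at $1$, and let $p$ be the point mass at a uniformly random position in $[\lfloor\eta\rfloor+1]$. The same counting shows that some such $p$ costs $\Omega(\log_B(1+\eta))$. Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this determines the trade-off.

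\begin{corollary}\label{cor:main}
Let $\rho$ be at least a sufficiently large absolute constant, and let $0\le h\le\log n$ and $0\le\eta\le n-1$. With redundancy $\rho$, the optimal worst-case cost over instances with $H(p)\le h$ and error at most $\eta$ is $\Theta(1+\Phi(h)+\log_B(1+\eta))$.
\end{corollary}

In particular, suppose that an index has cost $O(1+H(p)/\log B)$ on all correct predictions, and that $B$ and $\log_Bn$ are large enough in terms of the hidden constant. Taking $h=\log B$ forces $\log(2+h/G)=\Omega(\log B)$. Hence $G\le B^{-\Omega(1)}$, which means $\rho\ge n^{B^{\Omega(1)}}$.

\section{A Portfolio of Predictions}\label{sec:portfolio}

Now let each query come with $m$ predictions, and measure the error by the smallest EMD between $p$ and any of them.

\begin{theorem}
In the setting of Corollary~\ref{cor:main}, the optimal cost with $m\le n$ predictions is $\Theta(1+\Phi(h+\log m)+\log_B(1+\eta))$.
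\end{theorem}
\begin{proof}
Run the algorithm of Section~\ref{sec:alg} on the average of the predictions. The best prediction is pointwise at most $m$ times the average, so it satisfies \eqref{eq:fail} with an extra factor of $m$ in the mass bound. Define $D_x$ using the best prediction. The rest of the analysis is unchanged, with $\log(2m/p_x)$ in place of $\log(2/p_x)$.

For the lower bound, apply Theorem~\ref{thm:lower} with $\log m$ in place of $h$. Let the predictions be the point masses on the support of the hard distribution, repeated if necessary. Some target in this support costs $\Omega(\Phi(\log m))$. The point mass at that target has zero entropy and zero error. The lower bound of Corollary~\ref{cor:main} also applies, and $\Phi(h+\log m)\le\Phi(h)+\Phi(\log m)$.
\end{proof}

\section{Beyond Comparisons}\label{sec:cell}

So far a block has been a set of keys. In the cell-probe model, a set of $n$ integers of $w$ bits is encoded arbitrarily in $S$ cells of $b$ bits. The case $b=w$ covers the word RAM, and $b=Bw$ covers external memory. Hashing locates stored keys in constant time, so the relevant problem is predecessor search: given a $w$-bit integer, return its \emph{rank}, the number of keys that are at most it. The query algorithm also receives a predicted distribution of the rank, which it reads for free. It may be randomized, and it pays only for probing cells.

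\begin{theorem}\label{thm:cell}
There is a constant $c>0$ such that the following holds for $S\ge n\ge4$, $b\ge w\ge\log n$ and $h\ge0$. For every cell-probe data structure there are a set of $n$ keys and a query distribution, whose rank distribution $p$ is supported on at most $2^h$ ranks, such that the expected number of probes given $\pred=p$ is at least
\[
c\cdot\min\Big\{\frac{h}{\log(2+h\log S/\log n)},\ \frac{\log n}{\log b},\ \frac{\log w}{\log\log S}\Big\}-1 .
\]
\end{theorem}

The prediction is again a random tree with $t$ levels. Each node names $k$ out of about $n^{1/t}$ subproblems. The address of a cell is long enough to identify only about $t\log S/\log n$ of these, which is a small fraction of $k$. So the cell is unlikely to say much about the subproblem that contains the query. The proof is in Appendix~\ref{app}.

\begin{corollary}
Let $b=w$, let $S=n^C$ for a constant $C>1$, and let $\log w\ge\sqrt{\log n\log\log n}$. For large $n$ and correct predictions of entropy at most $h\le\log n$, the optimal expected number of probes is $\Theta(1+\min\{h/\log(2+h),\log_wn\})$.
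\end{corollary}
\begin{proof}
In Theorem~\ref{thm:cell} the third term is now at least a constant times the second, and one probe is always needed. For the upper bound, a fusion node~\cite{FW} stores $B=O(w^{1/6})$ keys in $O(B)$ words and ranks a query among them in $O(1)$ probes. Apply Theorem~\ref{thm:upper} with $B=\min\{n,\lfloor w^{1/6}\rfloor\}$ and $\rho=n^{(C-1)/2}$, and store each block as a fusion node. Storing $a_{y+1}$ along with $a_y$ lets us compare the rank with $y$, and one initial probe detects rank $0$. Here $G=\Theta(1)$ and $\log(2+h)=O(\log B)$, which gives the bound.
\end{proof}

For $h=\log w=\sqrt{\log n\log\log n}$ this is $\Theta(\log_wn)$, which fusion trees achieve with no prediction. Yet the hard prediction has at most $w$ candidate ranks, and a fusion tree built for those candidates would have constant depth.

\section{Conclusion}

Comparison counts hide a cost of distributional predictions. Each distribution calls for its own search tree, and an index of reasonable size cannot hold good multiway nodes for all of them. In external memory we determined how far this allows the bound of Dinitz et al.\ to be improved. The error term gains a factor of $\log B$, while in polynomial space the entropy term gains at most a factor of order $\log h$, until a plain B-tree does as well.

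We have not determined the cell-probe complexity for short keys or for near-linear space. In particular, we do not know whether the $\Omega(h)$ bound for linear space survives arbitrary encodings. Our upper bounds also count only memory accesses, and it is open whether $O(h/\log h)$ total time is possible under a natural representation of the prediction.

\appendix
\section{Omitted Proofs}\label{app}

For a random variable $U$ taking values in a finite set $\mathcal U$, let $\Delta(U\mid V)=\log|\mathcal U|-H(U\mid V)\ge0$ be its \emph{entropy deficiency} given $V$. We use two standard facts. By Pinsker's inequality, total variation distance is at most the square root of the KL divergence in bits. By nonnegativity of KL divergence, every $f:\mathcal U\to\mathbb R$ satisfies
\begin{equation}\label{eq:gibbs}
\E f(U)\le\Delta(U)+\log\Big(\frac1{|\mathcal U|}\sum_{z\in\mathcal U}2^{f(z)}\Big).
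\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
\emph{Parameters.} Let $t$ be the integer part of a sufficiently small constant times the minimum in the theorem. We may assume $t\ge1$, and we prove a lower bound of $t/8$. Set
\[
\alpha=\lceil\log S\rceil,\quad \varepsilon=\frac1{24t},\quad q=\frac{\alpha}{\varepsilon^2},\quad R=\lfloor(n/2)^{1/t}\rfloor,\quad k=\Big\lceil\frac{16\alpha}{\varepsilon\log R}\Big\rceil,\quad \kappa=\lceil\log(16n)\rceil .
\]
We have $t\le\min\{h,b,\alpha\}$ and $R\ge n^{1/(2t)}$. Hence $2\le k=O(t^2\log S/\log n)$, $b/\varepsilon^2\le b^{O(1)}$ and $\kappa q^t\le\alpha^{O(t)}$. The three terms of the minimum therefore give, respectively,
\begin{equation}\label{eq:params}
2k^t\le2^h,\qquad \sqrt R\ge b/\varepsilon^2,\qquad 3\kappa q^t+1\le w .
\end{equation}

\emph{Keys and queries.} Identify $\kappa$-bit strings with integers modulo $2^\kappa$. An \emph{address} of height $i$ is a sequence $J=(j_i,\dots,j_1,j_0)\in\{0,\dots,R-1\}^i\times\{0,1\}$. For each address we define a joint law $\pi_i(J)$ of a query string $X$ and an instance $Y$. Under it, $X$ will be uniform and $Y$ will have a law $\nu_i$ that does not depend on $J$.

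For $i=0$, the instance is a uniform $\kappa$-bit offset $s$. Its keys are $s$ and $s+1$, and $X=s+j_0$.

For $i\ge1$, write $J=(j,J')$. Independently draw a uniform $Q\in[q]$, a uniform offset $s$, a pair $(X',Y_j)\sim\pi_{i-1}(J')$, and instances $Y_z\sim\nu_{i-1}$ for the other $z\in\{0,\dots,R-1\}$. The query consists of $q$ chunks $X_1,\dots,X_q$ of equal length. Chunk $X_Q$ is the concatenation $(s+j)\circ X'$, and the others are independent and uniform. The instance is $Y=(Q,X_{<Q},\bar Y)$, where $\bar Y=(s,Y_0,\dots,Y_{R-1})$. Its keys are the strings
\[
X_{<Q}\circ(s+z)\circ y\circ0\cdots0\qquad(0\le z<R,\ y\text{ a key of }Y_z),
\]
of the same length as $X$. Both marginal properties follow by induction. In fact the pair $(Q,X)$ is uniform for every $J$.

At height $t$ there are $2R^t\le n$ keys of at most $3\kappa q^t$ bits. Using one more bit, we add fixed keys larger than every query to bring their number to $n$. Call $Y$ \emph{good} if none of the sums defining its keys, at any height, wraps around modulo $2^\kappa$. By a union bound this fails with probability at most $3R^t/2^\kappa\le1/8$. If $Y$ is good, then by induction the rank of $X$ is
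\begin{equation}\label{eq:rank}
1+j_0+2\sum_{i=1}^tj_iR^{i-1}.
\end{equation}

\emph{Predictions.} A \emph{prediction tree} $P$ of height $i$ is a complete $k$-ary tree of height $i$ with edge labels in $\{0,\dots,R-1\}$. It generates an address by reading the labels on a uniform root-to-leaf path and appending a uniform bit $j_0$. For height $t$, let $\pred_P$ be the resulting law of \eqref{eq:rank}. Its support has size at most $2k^t\le2^h$.

Draw $P$ uniformly, generate $J$ from it, and draw $(X,Y)\sim\pi_t(J)$. Then $Y$ is independent of $(P,J)$. So, given any $P$ and any good $Y$, the rank of $X$ has law exactly $\pred_P$. Suppose for a contradiction that each such pair $(P,Y)$ costs at most $t/8$ probes in expectation.

\emph{A communication game.} A \emph{game of height $i$} is specified by a joint law of a finite random variable $W$ and a prediction tree $P$ of height $i$ with $\Delta(P\mid W)\le\alpha$. Using fresh randomness, we generate $J$ from $P$ and draw $(X,Y)\sim\pi_i(J)$. Alice sees $(W,P,X)$ and Bob sees $(W,Y)$. In each of $i$ rounds, Alice sends $\alpha$ bits and Bob replies with $b$ bits. Alice then guesses $j_0$. Let $\beta_i$ be the supremum of the success probability over all such games and protocols. Random coins do not increase $\beta_i$, since they can be fixed.

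Simulating the first $t$ probes gives a protocol for the game with $W$ constant and $P$ uniform. By \eqref{eq:rank}, it recovers $j_0$ if $Y$ is good and the query ends within $t$ probes. Markov's inequality thus gives $\beta_t\ge3/4$. On the other hand $\beta_0=1/2$, because at height $0$ Alice's view is independent of $j_0$. We will show that
\begin{equation}\label{eq:elim}
\beta_i\le\beta_{i-1}+3\varepsilon\qquad(1\le i\le t).
\end{equation}
Then $\beta_t\le5/8$, which is the desired contradiction.

Fix a game of height $i$ and a deterministic protocol. Let $C\in[k]$ be the first edge of the random path, $j$ its label and $P'$ the subtree below it. Let $\omega$ consist of the remaining path choices and $j_0$, so that $J'$ is a function of $(P',\omega)$. The four variables $(W,P)$, $(C,\omega)$, $Q$ and $X$ are mutually independent. Let $M$ be Alice's first message, and put $V=(W,Q,X_{<Q},M)$.

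We modify the experiment twice. The protocol always continues from the recorded messages, even if they no longer agree with the inputs. Moves and conditional laws on events of probability zero are defined arbitrarily.

\emph{Alice's message.} The game can be sampled in this order:
\begin{enumerate}
\item $(P,V)$ and, independently, $(C,\omega)$;
\item $X_Q$ given $(P,V)$;
\item $X_{>Q}$ given $(P,V,X_Q)$ and, independently, $\bar Y$ given $(X_Q,J)$.
\end{enumerate}
By the chain rule,
\[
\Delta(X_Q\mid P,V)=\MI(X_Q;M\mid W,P,Q,X_{<Q})=\tfrac1q\,\MI(X;M\mid W,P)\le\alpha/q=\varepsilon^2 .
\]
Experiment~1 replaces the second step by a uniform independent draw. By Pinsker's inequality, this changes the joint law by at most $\varepsilon$ in total variation.

In Experiment~1, given $(P,V,C,\omega)$, the offset $s$ is uniform, the pair $(X',Y_j)$ has law $\pi_{i-1}(J')$, and the other $Y_z$ have law $\nu_{i-1}$, all independently. Consequently $\bar Y$ has independent coordinates and is independent of $(P,V,C,\omega)$.

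\emph{What is revealed about the prediction.} Since $(Q,X_{<Q})$ is independent of $(W,P)$ and $M$ has $\alpha$ bits, $\Delta(P\mid V)\le2\alpha$. The tree $P$ consists of $k$ pairs of a label and a subtree, and $C$ selects one of them independently. Subadditivity of entropy and the chain rule give
\begin{equation}\label{eq:def}
\Delta(j\mid V)+\Delta(P'\mid V,C,j)\le\Delta\big((j,P')\mid V,C\big)\le2\alpha/k .
\end{equation}
Neither modification changes the law of $(P,V,C,\omega)$, so this bound holds throughout.

\emph{Bob's message.} Bob's first reply $N$ is a function of $(V,\bar Y)$. In Experiment~1, define $e(v,z)=\MI(Y_z;s,N\mid V=v)$. Independence of the coordinates of $\bar Y$ gives $\sum_ze(v,z)\le b$. Call $z$ \emph{heavy for $v$} if $e(v,z)>\varepsilon^2$. By \eqref{eq:params}, at most $\sqrt R$ labels are heavy for each $v$.

Apply \eqref{eq:gibbs} to $j$ given $V=v$, with $f=\frac14\log R$ on heavy labels and $f=0$ elsewhere. Averaging over $v$ and using \eqref{eq:def},
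\[
\Pr[j\text{ is heavy for }V]\le\frac4{\log R}\Big(\frac{2\alpha}k+\log(1+R^{-1/4})\Big)\le\frac\varepsilon2+\frac{8\varepsilon}{\log R}\le\varepsilon .
\]
Here we used $R\ge\varepsilon^{-4}\ge2^{16}$.

Experiment~1 can also be sampled in this order:
\begin{enumerate}
\item $(P,V,C,\omega)$, and then $(s,N)$ given $V$;
\item $Y_j$ given $(V,j,s,N)$;
\item $X'$ from $\pi_{i-1}(J')$ conditioned on $Y_j$, which determines $X_Q=(s+j)\circ X'$;
\item $X_{>Q}$ given $(P,V,X_Q)$ and, independently, the other $Y_z$ given $(V,j,s,N,Y_j)$.
\end{enumerate}
Experiment~2 replaces the second step by an independent draw from $\nu_{i-1}$. Given $(P,V,C,\omega)$, the KL divergence between the old and new laws of $(s,N,Y_j)$ is $e(V,j)$. So the joint law changes by at most $\E\min\{1,\sqrt{e(V,j)}\}\le2\varepsilon$.

\emph{The smaller game.} Consider Experiment~2, and put $W'=(V,C,j,s,N)$. Given $V$, the pair $(s,N)$ is independent of $(P,C,\omega)$. Hence \eqref{eq:def} gives
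\[
\Delta(P'\mid W')=\Delta(P'\mid V,C,j)\le2\alpha/k\le\alpha .
\]
Moreover, $\omega$ is uniform and independent of $(W',P)$, and given $(W',P,\omega)$ the pair $(X',Y_j)$ has law $\pi_{i-1}(J')$. Thus $(W',P',X',Y_j)$ is distributed as in a game of height $i-1$, with the same bit $j_0$. The same facts show that $P$ is independent of $(\omega,X',Y_j)$ given $(W',P')$.

The players of the smaller game can therefore complete Experiment~2 without communicating. Alice samples $P$ given $(W',P')$, forms $X_Q$, and samples $X_{>Q}$. Bob samples the other $Y_z$. Both know $M$ and $N$ from $W'$, and they run the remaining $i-1$ rounds. Their success probability is within $3\varepsilon$ of that of the original protocol. This proves \eqref{eq:elim} and the theorem.
\end{proof}

\end{document}
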